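# Global convergence of a kernel EM algorithm with shrinking bandwidth for mixtures of nonparametric autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of nonparametric regressions and autoregressions are fitted by EM algorithms, which may stop at a non-global maximum. We show that kernel smoothing itself can overcome this. We average the log densities in the E-step over the kernel window, shrink the bandwidth during the iteration, and start from a random step function. Assume a compact parameter set, $N$ mixing observations, and moment and Lipschitz conditions. Then a single run of fewer than $P=N^{o(1)}$ iterations misses the global maximum of the expected local quasi log likelihood by $O(\exp(-c\sqrt{\log P}))$, in expectation and integrated over a compact range of the covariate. The number of states is arbitrary, the components need not be separated, the working model may be misspecified, and nothing is assumed about its local maxima. The proof rests on a monotonicity formula which shows that a good local fit spreads to its neighbourhood.

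**Keywords:** nonparametric autoregression; mixture; EM algorithm; global convergence; local likelihood; spatial coupling

**AMS Subject Classification:** 62G08; 62M10

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be a stretch of a strictly stationary time series which switches between $M$ nonlinear regressions,

$$Y_t=\sum_{k=1}^M Z_{tk}\{m_k(X_t)+\sigma_0(X_t)\varepsilon_t\}. \tag{1}$$

Exactly one of the hidden indicators $Z_{t1},\dots,Z_{tM}$ equals 1, and $\mathrm{pr}(Z_{tk}=1\mid X_t=x)=\pi_k^0(x)$. The innovation $\varepsilon_t$ has mean 0 and variance 1 and is independent of $(X_t,Z_t)$. The covariate lies in $\mathbb R^q$, and $X_t=(Y_{t-1},\dots,Y_{t-q})$ gives a mixture of nonparametric autoregressions of order $q$.

For $q=1$, Franke, Stockis, Tadjuidje-Kamgaing, and Li (2011) proposed to maximise a local Gaussian quasi likelihood by kernel-weighted EM algorithms. They proved that the maximiser is consistent if the true value is the only maximiser of the limit criterion. They also proved that the limit points of their local EM algorithm are stationary points. Whether the computed point is the maximiser remained open, and they advise trying several starts. Later work, such as Huang, Li, and Wang (2013) and Xiang and Yao (2018), likewise gives limit theorems for likelihood maximisers and ascent properties for the algorithms. Kitamura and Laage (2018) and Aragam and Yang (2023) construct consistent estimates of a different type.

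In parametric mixtures, global convergence of EM is known where the likelihood has a favourable shape. Examples are symmetric two-component models (Xu, Hsu, and Maleki 2016; Daskalakis, Tzamos, and Zampetakis 2017; Kwon et al. 2019) and, at the population level, univariate Gaussian mixtures with free weights (arXiv:2612.34252). In general it fails. Jin et al. (2016) construct equally weighted Gaussian mixtures with $M\ge3$ for which randomly started EM is trapped with probability at least $1-e^{-cM}$.

The nonparametric problem has an additional resource. It consists of many nearly identical mixture problems, one for each $x$, which communicate through the kernel. We show that, for a suitable E-step and bandwidth schedule, this communication selects the better fit. Let $\Delta(x,\theta)$ be the amount by which a local parameter $\theta$ misses the global maximum of the expected quasi log likelihood at $x$. The output $\vartheta_P$ of one randomly started run with fewer than $P$ iterations satisfies

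$$E\int_J\Delta(x,\vartheta_P(x))\,dx\le C\exp\left(-c\sqrt{\log P}\right) \tag{2}$$

for large $N$. Here $J$ is a compact set near which the design density is positive, and $\log P=o(\log N)$. We need a compact parameter set and the mixing, moment and Lipschitz conditions of the appendix. We need no condition on the local maxima. Restarts and simulated annealing also reach global maxima, by comparing likelihood values or by injecting noise. Our iteration does neither: after the start it consists of deterministic E-steps and M-steps only.

Several ingredients have precursors.

- Averaging log densities is the nonlinear smoothing of Eggermont and LaRiccia (1995) and Levine, Hunter, and Chauveau (2011), applied here in the covariate.
- The spreading of a good solution through a chain of coupled systems is called threshold saturation in coding theory and compressed sensing; compare Yedla et al. (2012), Donoho, Javanmard, and Montanari (2013) and Kudekar, Richardson, and Urbanke (2015). We borrow from that literature the idea of comparing a profile with a displaced copy. Those results concern order-preserving recursions, and EM for a mixture is in general not of that kind.
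- Our substitute for order preservation is inspired by the monotonicity formulas of Struwe (1988) and Huisken (1990), and by the variational treatment of convolution schemes in Esedoglu and Otto (2015).

We know of no earlier global convergence theorem for an EM algorithm in mixtures of nonparametric regressions.

Section 2 defines the criterion, and Section 3 describes the algorithm and the results. Section 4 treats two examples in which ordinary EM fails. Formal statements and proofs are in the appendix.

## 2. The local quasi likelihood and its global maximum

We allow responses $Y_t\in\mathbb R^d$. A working model is a family of positive joint densities $g_\theta(k,y)$ of state and response, where $\theta$ ranges over a compact set $\Theta$. We write

$$\ell(\theta,y)=(\log g_\theta(k,y))_{k=1,\dots,M},\qquad \lambda(u)=\log\sum_{k=1}^Me^{u_k}.$$

Then $\lambda(\ell(\theta,y))$ is the log mixture density, and $\nabla\lambda(\ell(\theta,y))$ is the vector of posterior state probabilities. The working model of Franke et al. has $d=1$ and

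$$g_\theta(k,y)=\frac{\pi_k}{\sigma}\varphi\left(\frac{y-\mu_k}{\sigma}\right),\qquad \theta=(\pi_1,\dots,\pi_{M-1},\mu_1,\dots,\mu_M,\sigma), \tag{3}$$

where $\varphi$ is the standard normal density and $\pi_M=1-\pi_1-\dots-\pi_{M-1}$. With it we use

$$\Theta=\{\theta:\ \pi_k\ge c_\pi,\ |\mu_k|\le C_\mu\text{ for all }k,\ c_\sigma\le\sigma\le C_\sigma\}, \tag{4}$$

where $0<c_\pi<1/M$, $C_\mu>0$ and $0<c_\sigma<C_\sigma$. The theory also covers known weights, state-dependent variances, multivariate normal components and Student components.

Let $K_h$ be the density of $\mathcal N(0,h^2I_q)$. The local quasi log likelihood at $x$ with bandwidth $b$ is

$$L_N(x,\theta)=\sum_{t=1}^NK_b(x-X_t)\,\lambda(\ell(\theta,Y_t)). \tag{5}$$

Its population counterpart and the *deficit* of $\theta$ are

$$r(x,\theta)=E\{\lambda(\ell(\theta,Y_1))\mid X_1=x\},\qquad \Delta(x,\theta)=\max_{\theta'\in\Theta}r(x,\theta')-r(x,\theta).$$

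Our target is the set $\Theta^*(x)=\{\theta:\Delta(x,\theta)=0\}$. If the working model is correct, $\Delta$ is the Kullback–Leibler divergence of the fitted conditional law from the true one. Otherwise $\Theta^*(x)$ consists of the best approximations within the working model. For non-normal innovations in (1), these need not coincide with the true parameter.

The *local EM algorithm* of Franke et al. (Section A.3) treats each $x$ separately. It replaces $\theta'$ by a maximiser over $\Theta$ of

$$\sum_{t=1}^NK_b(x-X_t)\,\langle\ell(\theta,Y_t),\nabla\lambda(\ell(\theta',Y_t))\rangle. \tag{6}$$

Such a step never decreases (5).

## 3. The EM algorithm with shrinking bandwidth

Choose a basic bandwidth $b$ and an integer $P\ge100$, and set

$$\beta=(\log P)^{-1/2},\qquad n=\lceil\sqrt P\,\rceil,\qquad h_p=b\,p^{\beta-1/2}. \tag{7}$$

The iterates are functions $\vartheta_p:\mathbb R^q\to\Theta$, numbered $p=n,\dots,P$.

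(a) *Start.* Divide $\mathbb R^q$ into a lattice of cubic cells of side $bP^{3\beta/4}$. On the $j$th cell put $\vartheta_n(x)=\theta_j$. The $\theta_j$ are drawn independently from a distribution $\nu$, e.g. the uniform distribution on (4).

(b) *E-step.* Given $\vartheta_p$, compute probabilities $\zeta_{t1},\dots,\zeta_{tM}$ with sum 1 from

$$\zeta_{tk}\propto\exp\int K_{h_p}(x-X_t)\log g_{\vartheta_p(x)}(k,Y_t)\,dx. \tag{8}$$

(c) *M-step.* For each $x$, choose

$$\vartheta_{p+1}(x)\in\arg\max_{\theta\in\Theta}\sum_{t=1}^NK_{h_{p+1}}(x-X_t)\sum_{k=1}^M\zeta_{tk}\log g_\theta(k,Y_t). \tag{9}$$

Steps (b) and (c) are carried out for $p=n,\dots,P-1$. Ties are broken by any measurable rule.

For the model (3), the M-step consists of the usual weighted Nadaraya–Watson smoothers whenever these satisfy the constraints (4). For instance,

$$\hat\mu_k(x)=\frac{\sum_tK_{h_{p+1}}(x-X_t)\zeta_{tk}Y_t}{\sum_tK_{h_{p+1}}(x-X_t)\zeta_{tk}}.$$

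As in Section 3 of Franke et al., all $x$ share one set of probabilities $\zeta_{tk}$. Our scheme differs from theirs in the start, the average in (8) and the schedule (7), and it estimates all parameters locally.

Theorem A.3 contains the main result in two forms. The first holds for arbitrary cell values $\theta_j$. It says that, on average and up to a constant factor and a vanishing remainder, the final deficit is no larger than that of the best starting value within distance $bP^\beta$. That distance covers a growing number of cells. For the random start, this gives the second form, which is (2).

The mechanism is as follows. An M-step does at least as well as a slightly dilated copy of the current fit. Dilation enlarges the region where the fit is good, at a cost proportional to the local roughness of the fit. Reducing the bandwidth yields a gain proportional to the same roughness. Under (7), the gain pays for the cost. Hence the average likelihood over an expanding window almost never decreases.

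**Remark 1** The cell values in the first form may depend on the data. They may, for example, be results of local EM runs, most of which have failed.

**Remark 2** The output can serve as the start of the local EM algorithm. For the model (3), (4), suppose that $P\to\infty$ and that the global maximum of $r(x,\cdot)$ is interior, nondegenerate and unique up to labelling. Then this second stage finds the exact global maximum of (5), except on a set of $x\in J$ whose expected measure tends to 0 (Corollary A.4).

## 4. Examples

### 4.1. *Interchanged labels*

Consider i.i.d. data from (1) with $X_t$ uniform on $[0,1]$, $J=[1/4,3/4]$, $M=2$, normal innovations, $\sigma_0=1$, $m_1=D$ and $m_2=-D$. Let the weight $\pi=\pi_1^0\in(1/2,1)$ and the variance be known, so that $\theta=(\mu_1,\mu_2)\in\Theta=[-2D,2D]^2$. In the square

$$\mathcal S=\{|\mu_1+D|\le1,\ |\mu_2-D|\le1\},$$

the two labels are interchanged.

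Let $D\to\infty$. Uniformly on $\mathcal S$, the expected posterior probability of the component fitted to the other cluster is exponentially small in $D^2$. So the distance between the population EM update and the centre of $\mathcal S$ tends to 0, and

$$\Delta(x,\theta)=(2\pi-1)\log\frac{\pi}{1-\pi}+\frac{1-\pi}{2}(\mu_1+D)^2+\frac\pi2(\mu_2-D)^2+o(1).$$

Fix $D$ so large that the update maps $\mathcal S$ into the concentric square of half the side, and $\Delta\ge\Delta_0>0$ on $\mathcal S$. By Lemma A.1, the sample update (6) at any $x\in J$ maps $\mathcal S$ into itself with probability tending to 1.

Now let $\nu$ be uniform on $\mathcal S$ with probability $0.99$ and uniform on $\Theta$ otherwise. From this start, the expected integrated deficit of the local EM algorithm is asymptotically at least $0.99\,|J|\,\Delta_0$, however long it runs. The algorithm of Section 3 satisfies (2) from the same start. As $\Theta^*(x)=\{(D,-D)\}$, it recovers the correct labels on all but a vanishing part of $J$ when $P\to\infty$.

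### 4.2. *Mixtures without covariates*

Let $Y_1,\dots,Y_N\in\mathbb R^d$ be i.i.d. with finite sixth moments. We attach artificial covariates $X_t$, independent and uniform on $[0,1]$. Then $\Delta$ does not depend on $x$. For a working model and a start satisfying (A1) and (A5) below, the value of $\vartheta_P$ at a uniformly chosen point of $[1/4,3/4]$ has expected deficit $O(\exp(-c\sqrt{\log P}))$. This applies to the mixtures of Jin et al. (2016), with $\nu$ uniform on any box containing the true means.

## 5. Conclusion

Under the conditions of the appendix, a randomly started kernel EM algorithm with the E-step (8) and the schedule (7) approaches the global maximum of the local quasi likelihood, whatever other maxima there are. For this algorithm, consistency therefore holds for the estimate that is actually computed.

The result is asymptotic. Its constants are far too large to guide the choice of $P$ in practice, and we claim no computational advantage over explicit restarts. Convergence holds in an integrated sense, not uniformly in $x$. We have not treated the algorithm of Section 3 of Franke et al. in its original form, and we do not know whether (2) holds for a fixed bandwidth.

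## Appendix

Fix a compact set $J\subset\mathbb R^q$, a bounded open set $O\supset J$, and a compact neighbourhood $J_1\subset O$ of $J$. We use the following conditions, where $C_0\ge1$.

**(A1)** $\Theta$ is a compact subset of a Euclidean space. The function $\ell$ is continuous, it is continuously differentiable in $y$, and $|\ell(\theta,y)|+|\partial_y\ell(\theta,y)|\le C_0(1+|y|^2)$.

**(A2)** $(X_t,Y_t)$ is strictly stationary and $\alpha$-mixing with $\sum_t\alpha_t<\infty$, and $E|Y_1|^4<\infty$.

**(A3)** On $O$, the variable $X_1$ has a Lipschitz density $f$ which is bounded away from 0. For $x,x'\in O$ we have $E\{|Y_1|^6\mid X_1=x\}\le C_0$, and

$$|E\{\psi(Y_1)\mid X_1=x\}-E\{\psi(Y_1)\mid X_1=x'\}|\le C_0|x-x'|$$

for all 1-Lipschitz $\psi$ with $|\psi|\le1$.

**(A4)** $b=N^{-\kappa}$ with $0<\kappa<1/(2q)$, and $P=P_N\ge100$ with $\log P=o(\log N)$.

**(A5)** The $\theta_j$ are i.i.d. with law $\nu$ and independent of the data. For some $c_0,d_0>0$, we have $\nu\{\theta:\Delta(x,\theta)\le\gamma\}\ge c_0\gamma^{d_0}$ for all $x\in O$ and $0<\gamma\le1$.

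The model (3), (4) satisfies (A1). It satisfies (A5) for uniform $\nu$. Indeed, $r(x,\cdot)$ is uniformly Lipschitz and $\Theta$ is convex, so for $\theta^*\in\Theta^*(x)$ and $0<t\le1$ the set $\theta^*+t(\Theta-\theta^*)$ has deficit $O(t)$ and measure $t^{2M}$.

For data from (1), the conditions on $Y_1$ in (A3) hold if $\pi_k^0$, $m_k$ and $\sigma_0$ are Lipschitz on $O$ and $E\varepsilon_1^6<\infty$. Model (1) itself is needed only in Corollary A.5.

The letters $C,c$ denote positive constants which do not depend on $N$, $P$ or $p$, and $G,G'$ are independent standard normal vectors in $\mathbb R^q$.

### A.1. *An auxiliary result on kernel averages*

For $a\in J_1$, we define the rescaled empirical measure and its limit on $\mathbb R^q\times\mathbb R^d$ by

$$\Pi_N=\frac1{Nb^q}\sum_{t=1}^N\delta_{((X_t-a)/b,\,Y_t)},\qquad \Pi(dz,dy)=f(a)\,dz\;\mathrm{pr}(Y_1\in dy\mid X_1=a).$$

**Lemma A.1** *Assume (A2)–(A4). Let $A=A_N\ge1$ satisfy $\log A=o(\log N)$, and let $\Psi$ be the class of continuously differentiable functions $\psi(z,y)$ with*

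$$|\psi|\le A(1+|y|^4),\qquad|\nabla\psi|\le A(1+|y|^6).$$

*There is $\kappa_1\in(0,\kappa)$ such that, with $R=N^{\kappa_1}$ and for all large $N$,*

$$E\sup_{\psi\in\Psi}\left|\int K_h(x-z)\psi(z,y)\,d(\Pi_N-\Pi)\right|\le\frac CR$$

*uniformly in $a\in J_1$, $|x|\le R$ and $1/A\le h\le1$.*

*Proof* Let $\chi$ be a 1-Lipschitz function with values in $[0,1]$ which equals 1 on $[-2R,2R]^{q+d}$ and vanishes outside $[-3R,3R]^{q+d}$.

(a) The part of the integrand carrying the factor $1-\chi$ is bounded by

$$AK_h(x-z)(1+|y|^4)\left(1_{\{|y|>2R\}}+1_{\{|z|>2R\}}\right).$$

By (A3), the integral of this bound under $\Pi$ is at most $CA\{R^{-2}+\mathrm{pr}(|G|>R)\}$. The same holds under $E\Pi_N$ on the region $a+bz\in O$. Outside that region $|z-x|\ge c/b$, so by (A2) the contribution is at most $CA^{q+1}b^{-q}\exp(-c/b^2)$. All these terms are $O(1/R)$.

(b) For large $N$, the function $\Phi=K_h(x-z)\psi\chi$ is bounded by $R^7$ and is $R^7$-Lipschitz. By (A3),

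$$\left|\int\Phi\,d(E\Pi_N-\Pi)\right|\le CR^{q+8}b.$$

(c) Divide $[-3R,3R]^{q+d}$ into at most $CR^{(q+9)(q+d)}$ cubes of side at most $R^{-q-8}$. On each cube, replace $\Phi$ by its value at the centre. This changes $\Phi$ by at most $CR^{-q-1}$ on a set of $E\Pi_N$-measure at most $CR^q$. For each cube $I$, the definition of $\alpha$-mixing gives $\mathrm{var}\,\Pi_N(I)\le C/(Nb^{2q})$. Hence

$$E\sup_\psi\left|\int\Phi\,d(\Pi_N-E\Pi_N)\right|\le\frac CR+CR^{7+(q+9)(q+d)}N^{-(1-2q\kappa)/2}.$$

For small enough $\kappa_1$, the bounds in (b) and (c) are $O(1/R)$. ∎

### A.2. *A monotonicity formula*

This subsection involves no data. Let $Y$ have a fixed law with $E|Y|^6\le C_0$, let $0<\beta\le1/2$, and set $h_p=p^{\beta-1/2}$ and $B_p=2p^\beta$. As windows we use the probability densities

$$w_B(x)\propto B^{-q}\exp\left(-\sqrt{1+|x|^2/B^2}\right).$$

Fix a centre $z_0$. Let $W$ have density $w_{B_p}(\cdot-z_0)$, and let $W,G,G',Y$ be independent. For a measurable $\vartheta:\mathbb R^q\to\Theta$, define

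$$\mathcal L_p(\vartheta)=E\,\lambda\big(E\{\ell(\vartheta(W),Y)\mid W+h_pG,\,Y\}\big). \tag{A.1}$$

This is a smoothed log likelihood, averaged over a window of width $B_p$. The population versions of (8) and (9) are described by

$$u(z,y)=\int K_{h_p}(x-z)\ell(\vartheta(x),y)\,dx,\qquad Q(\theta,x)=E\big\langle\ell(\theta,Y),\nabla\lambda(u(x+h_{p+1}G,Y))\big\rangle.$$

For a second measurable function $\vartheta^+:\mathbb R^q\to\Theta$, its error as a solution of the M-step is

$$\delta(x)=\max_{\theta\in\Theta}Q(\theta,x)-Q(\vartheta^+(x),x).$$

**Proposition A.2** *Under (A1), for all $p\ge1$, $z_0$, $\vartheta$ and $\vartheta^+$,*

$$\mathcal L_{p+1}(\vartheta^+)\ge\mathcal L_p(\vartheta)-\int w_{B_{p+1}}(x-z_0)\delta(x)\,dx-C\left(p^{-3/2}+p^{-1}e^{-1/(20\beta)}\right),$$

*where $C$ depends only on $q$, $M$ and $C_0$.*

*Proof* We may take $z_0=0$. Write $h=h_p$, $B=B_p$, $\eta=p^{-1/2}$, $\rho=B_{p+1}/B_p$ and $\tilde h=h_{p+1}/\rho$. Then

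$$\frac hB=\frac\eta2,\qquad 0\le\rho-1\le\beta\eta^2,\qquad \tau:=h^2-\tilde h^2=\frac{h^2}{p+1}\in\left[\frac{h^2\eta^2}{2},\,h^2\eta^2\right]. \tag{A.2}$$

The function $\lambda$ is convex, and its first three derivatives are bounded. We denote its Bregman divergence by

$$\mathcal D(u,u')=\lambda(u)-\lambda(u')-\langle\nabla\lambda(u'),u-u'\rangle.$$

(a) *An exact inequality.* Put $W_1=W+\tilde hG$ and $W_2=W_1+\sqrt\tau\,G'$, and define

$$U=E\{\ell(\vartheta(W),Y)\mid W_1,Y\},\qquad U'=E\{\ell(\vartheta(W),Y)\mid W_2,Y\},$$

$$U^+=E\{\ell(\vartheta^+(\rho W),Y)\mid W_1,Y\},\qquad V=u(\rho W_1,Y).$$

The vector $W_2-W$ is $\mathcal N(0,h^2I_q)$ and independent of $(W,Y)$, so $E\lambda(U')=\mathcal L_p(\vartheta)$. The vector $\rho W$ has density $w_{B_{p+1}}$ and $\rho W_1=\rho W+h_{p+1}G$, so $E\lambda(U^+)=\mathcal L_{p+1}(\vartheta^+)$.

At the point $x=\rho W$, compare $\vartheta^+(x)$ with the competitor $\vartheta(W)$. By the definition of $\delta$,

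$$E\big\langle\ell(\vartheta^+(\rho W),Y)-\ell(\vartheta(W),Y),\nabla\lambda(V)\big\rangle\ge-E\delta(\rho W).$$

Since $V$ is a function of $(W_1,Y)$, the left-hand side equals $E\langle U^+-U,\nabla\lambda(V)\rangle$. Convexity now gives

$$E\lambda(U^+)\ge E\{\lambda(V)+\langle\nabla\lambda(V),U^+-V\rangle\}\ge E\lambda(U)-E\mathcal D(U,V)-E\delta(\rho W).$$

As $G'$ is independent of $(W,G,Y)$, we have $E\{U\mid W_2,Y\}=U'$. Therefore $E\lambda(U)=E\lambda(U')+E\mathcal D(U,U')$, and

$$\mathcal L_{p+1}(\vartheta^+)-\mathcal L_p(\vartheta)\ge E\mathcal D(U,U')-E\mathcal D(U,V)-E\delta(\rho W). \tag{A.3}$$

The first term on the right is the gain from the smaller bandwidth. The second is the cost of the dilation.

(b) *Expansions.* Let $F=C_0(1+|y|^2)$, and suppress the argument $y$. Whatever $\vartheta$ is, the derivatives of $u$ with respect to $z$ satisfy

$$|\partial u|\le CF/h,\qquad|\partial^2u|\le CF/h^2. \tag{A.4}$$

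The field $\omega=\nabla\log w_B$ satisfies $|\omega|\le1/B$ and $|\partial\omega|\le C/B^2$. Hence

$$\frac{w_B(z+v)}{w_B(z)}=1+\langle\omega(z),v\rangle+O\left(\frac{|v|^2}{B^2}e^{|v|/B}\right).$$

For $s\in\{\tilde h,h\}$, we insert this into the numerator and denominator of Bayes' formula

$$E\{\ell(\vartheta(W))\mid W+sG=z\}=\frac{\int\ell(\vartheta(z+v))\,w_B(z+v)K_s(v)\,dv}{\int w_B(z+v)K_s(v)\,dv}.$$

After division by $w_B(z)$, the denominator is $1+O(\eta^2)$, and the numerator is

$$\int\ell(\vartheta(z+v))\{1+\langle\omega(z),v\rangle\}K_s(v)\,dv+O(\eta^2F).$$

By (A.2), $\int(1+|v|/h)|K_s-K_h|(v)\,dv\le C\eta^2$, so $K_s$ may be replaced by $K_h$. Using $vK_h(v)=-h^2\nabla K_h(v)$, we obtain, uniformly in $z$,

$$E\{\ell(\vartheta(W))\mid W+sG=z\}=u(z)+h^2\,\partial u(z)\,\omega(z)+O(\eta^2F). \tag{A.5}$$

The function $h^2\,\partial u\,\omega$ has Lipschitz constant at most $CF\eta/h$, and $|W_2-W_1|\le h\eta|G'|$. So (A.4) and (A.5) give

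$$U-U'=-\sqrt\tau\,\partial u(W_1)G'+O\big(\eta^2F(1+|G'|^2)\big). \tag{A.6}$$

Next, put $S=|W_1|/B$ and $\xi=h^2\omega(W_1)-(\rho-1)W_1$. By (A.2), we have $(\rho-1)|W_1|\le2\beta h\eta S$, and thus

$$|\xi|\le h\eta\left(\tfrac12+2\beta S\right). \tag{A.7}$$

Expanding $u(\rho W_1)$ around $W_1$, we get

$$U-V=\partial u(W_1)\xi+O\big(\eta^2F(1+S^2)\big). \tag{A.8}$$

(c) *The gain pays for the cost.* Since $S\le|W|/B+|G|/2$, we have $Ee^{3S/4}\le C$. With $F$ evaluated at $Y$, we have $EF^3\le C$, and $F$ is independent of $(S,G')$. Consider the positive semidefinite $q\times q$ matrix

$$\Gamma=\partial u(W_1)^{\mathrm T}\,\nabla^2\lambda(U)\,\partial u(W_1).$$

It is a function of $(W_1,Y)$, hence independent of $G'$, and $\operatorname{tr}\Gamma\le CF^2/h^2$. For every $u'\in\mathbb R^M$,

$$\mathcal D(U,u')=\tfrac12(U-u')^{\mathrm T}\nabla^2\lambda(U)(U-u')+O(|U-u'|^3).$$

Together with (A.6) and (A.8), this yields

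$$E\mathcal D(U,U')=\tfrac12E(\tau\operatorname{tr}\Gamma)+O(\eta^3),$$

$$E\mathcal D(U,V)=\tfrac12E(\xi^{\mathrm T}\Gamma\xi)+O(\eta^3)\le\tfrac12E(|\xi|^2\operatorname{tr}\Gamma)+C\eta^3.$$

If $S\le1/(10\beta)$, then $|\xi|^2\le0.49\,h^2\eta^2\le\tau$ by (A.7) and (A.2). Therefore

$$E\{(|\xi|^2-\tau)\operatorname{tr}\Gamma\}\le C\eta^2E\left\{(1+S)^21_{\{S>1/(10\beta)\}}\right\}\le C\eta^2e^{-1/(20\beta)}.$$

Inserting these bounds into (A.3) completes the proof. ∎

### A.3. *Global convergence of the EM algorithm*

For $a\in J_1$, let $\mathcal C(a)$ be the set of cells whose centres lie within distance $bP^\beta$ of $a$ in the maximum norm. It has at least $P^{\beta/4}=\exp(\sqrt{\log P}/4)$ elements.

**Theorem A.3** *Assume (A1)–(A4), and let $\vartheta_P$ be the output of the algorithm of Section 3. The following holds for all large $N$.*

*(i) For arbitrary cell values $\theta_j\in\Theta$, which may depend on the data,*

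$$E\int_J\Delta(x,\vartheta_P(x))\,dx\le C\,E\int_{J_1}\min_{j\in\mathcal C(a)}\Delta(a,\theta_j)\,da+C\exp\left(-\tfrac1{30}\sqrt{\log P}\right).$$

*(ii) If (A5) holds as well, then*

$$E\int_J\Delta(x,\vartheta_P(x))\,dx\le C\exp\left(-c\sqrt{\log P}\right).$$

*Proof* In steps (a) and (b), we fix $a\in J_1$ and use the coordinate $(x-a)/b$, so that the bandwidths are those of Section A.2. We apply that section to the realised iterates $\vartheta=\vartheta_p$ and $\vartheta^+=\vartheta_{p+1}$. The auxiliary variable $Y$ has the conditional law of $Y_1$ given $X_1=a$ and is independent of the data and the start. We write $u_p$, $Q_p$ and $\delta_p$ for the corresponding quantities.

(a) *The sample M-step nearly solves the population M-step.* By (8) and (9), $\vartheta_{p+1}(x)$ maximises

$$\int K_{h_{p+1}}(x-z)\psi_\theta(z,y)\,d\Pi_N,\qquad\text{where }\ \psi_\theta(z,y)=\langle\ell(\theta,y),\nabla\lambda(u_p(z,y))\rangle.$$

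The same integral under $\Pi$ equals $f(a)Q_p(\theta,x)$. We have $P^{-1/2}\le h_p\le1$. So, by (A1) and (A.4), $\psi_\theta$ belongs to the class $\Psi$ of Lemma A.1 with $A=C\sqrt P$, for every $\theta$ and every possible $\vartheta_p$.

Consequently, $\delta_p(x)$ is at most $2/f(a)$ times the supremum in that lemma, and $E\delta_p(x)\le C/R$ for $|x|\le R$. Moreover, $\delta_p\le C$ everywhere. Hence the random variable

$$T=P^{q/2}\sum_{p=n}^{P-1}\int w_{B_P}(x)\delta_p(x)\,dx$$

satisfies $ET\le CP^{1+q/2}\{R^{-1}+e^{-R/(2B_P)}\}$. By (A4), this is at most $1/P$ for large $N$.

(b) *Spreading from one cell.* Let $j\in\mathcal C(a)$, and let $z_0$ be the centre of that cell. Then $|z_0|\le\sqrt q\,B_P/2$. Since $|\nabla\log w_B|\le1/B$, the ratio $w_{B_P}(x-z_0)/w_{B_P}(x)$ lies between two positive constants. Also, $w_{B_p}\le P^{q/2}w_{B_P}$ for $p\le P$. Summing Proposition A.2 over $p=n,\dots,P-1$, we get

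$$\mathcal L_P(\vartheta_P)\ge\mathcal L_n(\vartheta_n)-CT-C\left(n^{-1/2}+e^{-1/(20\beta)}\log P\right). \tag{A.9}$$

By Jensen's inequality in (A.1),

$$\mathcal L_P(\vartheta_P)\le\int w_{B_P}(x-z_0)\,r(a,\vartheta_P(x))\,dx.$$

At the start, $\vartheta_n(x)=\theta_j$ for $|x-z_0|<P^{3\beta/4}/2$, whereas $B_n\le4P^{\beta/2}$. The window $w_{B_n}(\cdot-z_0)$ thus has mass at most $C\exp(-P^{\beta/4}/16)$ outside the cell. As $\lambda$ is Lipschitz,

$$\mathcal L_n(\vartheta_n)\ge r(a,\theta_j)-C\exp(-P^{\beta/4}/16).$$

By (7), each of the three deterministic remainders is at most $C\exp(-\sqrt{\log P}/30)$. We subtract both sides of (A.9) from $\max_\theta r(a,\theta)$. Since $\Delta\ge0$, we may then move the centre of the window from $z_0$ to 0 at the cost of a constant factor. All this holds simultaneously for every $j\in\mathcal C(a)$. In the original coordinates, with $\bar B=bB_P$, we obtain

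$$\int w_{\bar B}(x-a)\Delta(a,\vartheta_P(x))\,dx\le C\left\{\min_{j\in\mathcal C(a)}\Delta(a,\theta_j)+e^{-\sqrt{\log P}/30}+T\right\}. \tag{A.10}$$

(c) *Integration over $a$.* We cut off $\lambda(\ell(\theta,y))$ smoothly at $|y|=t\ge1$. Then (A1) and (A3) give

$$|r(x,\theta)-r(a,\theta)|\le C(t^2|x-a|+t^{-4}),\qquad x,a\in O.$$

Choosing $t=|x-a|^{-1/6}$ for $0<|x-a|\le1$, we get $|\Delta(x,\theta)-\Delta(a,\theta)|\le C|x-a|^{2/3}$.

For large $N$, the ball of radius $\bar B$ around any $x\in J$ lies in $J_1$. The integral of $w_{\bar B}(x-a)$ over $a$ in this ball is a positive constant. Hence

$$\int_J\Delta(x,\vartheta_P(x))\,dx\le C\int_{J_1}\int w_{\bar B}(x-a)\Delta(a,\vartheta_P(x))\,dx\,da+C\bar B^{2/3}.$$

By (A4), $\bar B^{2/3}\le1/P$ for large $N$. Now (A.10) and the bound on $ET$, which is uniform in $a$, prove (i).

(d) *The random start.* Put $m=P^{\beta/4}$. By (A5), for $0<\gamma\le1$,

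$$E\min_{j\in\mathcal C(a)}\Delta(a,\theta_j)\le\gamma+C\exp(-c_0m\gamma^{d_0}).$$

The choice $\gamma=m^{-1/(2d_0)}$ gives the bound $C\exp\{-\sqrt{\log P}/(8d_0)\}$, and (ii) follows from (i). ∎

The theorem remains true if (9) is solved only at the finitely many points in $O$ of a grid of mesh $bP^{-2}$, and $\vartheta_{p+1}(x)$ is the value at the nearest such point $x'$. In rescaled coordinates, $Q_p(\theta,\cdot)$ is $C\sqrt P$-Lipschitz, so $\delta_p(x)\le\delta_p(x')+CP^{-3/2}$ for $|x|\le R/2$. The first term is handled as in (a). The second adds at most $CP^{-1/2}$ to the remainder in (A.9).

### A.4. *Consistency of the computed estimate*

**Corollary A.4** *Assume (A1)–(A5), and let $P\to\infty$.*

*(i) We have $E\int_J\mathrm{dist}(\vartheta_P(x),\Theta^*(x))\,dx\to0$.*

*(ii) Consider the working model (3), (4). Suppose that, for almost every $x\in J$, the set $\Theta^*(x)$ consists of the relabellings of one interior point of $\Theta$ at which the Hessian of $r(x,\cdot)$ is nonsingular. Start the local EM algorithm (6) at $\vartheta_P(x)$. Then*

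$$\int_J\mathrm{pr}\{\text{some limit point is not a global maximiser of }L_N(x,\cdot)\text{ on }\Theta\}\,dx\to0.$$

*Proof* By Theorem A.3, every subsequence has a further subsequence along which $\Delta(x,\vartheta_P(x))\to0$ in probability for almost every $x\in J$. By dominated convergence, it suffices to prove both assertions pointwise, at such an $x$ and along such a subsequence. Assertion (i) then follows from the compactness of $\Theta$ and the continuity of $\Delta(x,\cdot)$.

For (ii), choose a closed ball $\mathcal B$ in the interior of $\Theta$, centred at a point of $\Theta^*(x)$, on which the Hessian of $r(x,\cdot)$ is negative definite. Choose $\gamma>0$ such that the relabellings of $\mathcal B$ cover $\{\theta:\Delta(x,\theta)\le3\gamma\}$.

The function $\lambda(\ell(\theta,y))$ and its first two derivatives in $\theta$ belong to $\Psi$ for a constant $A$. By Lemma A.1, $\bar L=L_N(x,\cdot)/\{Nf(x)\}$ converges in probability to $r(x,\cdot)$, uniformly on $\Theta$ and together with two derivatives. So, with probability tending to 1,

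- $|\bar L-r(x,\cdot)|\le\gamma$ on $\Theta$;
- $\bar L$ is strictly concave on $\mathcal B$;
- $\Delta(x,\vartheta_P(x))\le\gamma$.

We argue on this event. Since EM never decreases $\bar L$, all iterates and limit points have deficit at most $3\gamma$. So do the global maximisers of $\bar L$. All these points are therefore interior.

In each step, the increase of (6) is at most the increase of (5), which tends to 0. By continuity, a limit point $\theta'$ thus maximises the function (6) formed with $\theta'$ itself. The gradient of that function at $\theta'$ equals the gradient of (5), so $\theta'$ is a stationary point of $\bar L$.

Finally, $\bar L$ is invariant under relabelling. After relabelling, $\theta'$ and a global maximiser of $\bar L$ are both stationary points in $\mathcal B$. By strict concavity they coincide. ∎

Now let the data follow (1) with normal innovations. Suppose that the true local parameter at $x$ is an interior point of (4), and that $m_1(x),\dots,m_M(x)$ are distinct. Since finite normal mixtures are identifiable (Teicher 1963), $\Theta^*(x)$ consists of the relabellings of the true parameter. The Fisher information is nonsingular, because the functions $y^i\varphi((y-m_k(x))/\sigma_0(x))$, $i=0,1,2$, $k=1,\dots,M$, are linearly independent. So the hypothesis of (ii) holds at $x$.

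If the state probabilities are constant and distinct, the curves can also be labelled consistently, even across points where they intersect.

**Corollary A.5** *Let the data follow (1) with normal innovations, constant $\sigma_0$ and constant $\pi_1^0>\dots>\pi_M^0$. Assume (A2)–(A4), $P\to\infty$ and $|J|>0$. Suppose that the true local parameter lies in (4) for all $x\in J$, and that the $m_k(x)$ are distinct for almost all $x\in J$. Run the algorithm of Section 3 for the model (3), (4) with uniform $\nu$. At each $x$, order the components of $\vartheta_P(x)$ by decreasing weight, and call the result $\hat\pi_k(x)$, $\hat m_k(x)$, $\hat\sigma(x)$. Then, for $k=1,\dots,M$,*

$$E\int_J|\hat m_k(x)-m_k(x)|\,dx\to0,\qquad\frac1{|J|}\int_J\hat\pi_k(x)\,dx\xrightarrow{\ \mathrm p\ }\pi_k^0,\qquad\frac1{|J|}\int_J\hat\sigma(x)\,dx\xrightarrow{\ \mathrm p\ }\sigma_0.$$

*Proof* For almost every $x\in J$, the set $\Theta^*(x)$ consists of the relabellings of the true parameter. If $\vartheta_P(x)$ is within a small constant distance of one of them, ordering the weights undoes that relabelling. The constant depends only on the $\pi_k^0$. Since $\Theta$ is bounded, the ordered estimate is always within $C\,\mathrm{dist}(\vartheta_P(x),\Theta^*(x))$ of the true parameter. The assertion follows from Corollary A.4(i). ∎
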